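# On the Convergence Rate of the Proximal Gradient Method for a Sum of Two Norm Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract** Many regularizers, the sparse group Lasso among them, are obtained by adding two norms. We ask what the worst-case rates of the Proximal Gradient Method (PGM) under each norm alone imply about its rate under their sum, the worst case being taken over all design matrices and losses. For semialgebraic norms on $\mathbb R^n$ we determine the answer exactly. Linear convergence, and every polynomial rate faster than $1/k^2$, passes from the two summands to the sum. If only one summand is that fast, the Hölder exponents of the underlying error bounds multiply. If neither is, the exponents compound with the dimension. In particular, two norms that each guarantee the rate $O(1/k^2)$ guarantee together only $O(k^{-2^n/(2^n-2)})$. This exponent cannot be improved, even for least squares with a single measurement.

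**Keywords** Proximal gradient method · Hölderian error bound · Sum of norms · Facial reduction · Sparse group Lasso

## 1 Introduction

We study regularized problems

$$\min_{x\in\mathbb R^n}F(x)=f_1(x)+f_2(x),\qquad f_2(x)=h(Ax),\tag{1}$$

in which $f_1$ is a norm and $A\in\mathbb R^{m\times n}$ is arbitrary. The loss $h$ is bounded below, is strongly convex on bounded convex sets, and has a Lipschitz gradient. The solution set $\bar X$ is then nonempty and compact, and we write $F^*$ for the optimal value. Our interest is in the case where $f_1=f+\hat f$ is a sum of two norms.

### 1.1 Motivating Applications

Adding norms is the usual way to ask for two kinds of structure at once.

**Example 1** The sparse group Lasso [7] adds $\lambda\|x\|_1$ to $\sum_{J\in\mathcal J}w_J\|x_J\|$, where $\mathcal J$ partitions the coordinates. With positive weights both terms are norms. Each of them alone gives (1) a Lipschitzian error bound for every $A$ [13, 18]. Zhang, Jiang and Luo [21] proved that the sum does too, by working with the explicit formula for its proximity operator.

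**Example 2** The Euclidean norm on a group may be replaced by an $\ell_s$-norm. For $2<s<\infty$ the Lipschitzian error bound can fail [23], so weaker, Hölderian, bounds have to be considered.

**Example 3** A matrix that is both sparse and of low rank can be estimated by adding the $\ell_1$-norm to the nuclear norm [14]. The nuclear norm also lacks a Lipschitzian error bound in general [22]. One would like to know whether the extra term can make its worst case worse.

### 1.2 Proximal Gradient Method

Let $L$ be a Lipschitz constant of $\nabla f_2$. The iterates of PGM are

$$x^{k+1}=\operatorname{prox}_{\alpha_kf_1}\big(x^k-\alpha_k\nabla f_2(x^k)\big),\qquad 0<\underline\alpha\le\alpha_k\le\bar\alpha<2/L.\tag{2}$$

For $p\ge2$, problem (1) has *growth of order $p$* if on every bounded set there is a $\kappa>0$ with

$$\operatorname{dist}(x,\bar X)^p\le\kappa\,\big(F(x)-F^*\big).\tag{3}$$

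We say that the norm $f_1$ *has order $p$* if (3) holds for all $m$, $A$ and $h$, with $\kappa$ allowed to depend on them. A norm of order $p$ also has every larger order.

For $p=2$, condition (3) is equivalent to the error bound used in [18, 21], by [6, Corollary 3.6], and it yields linear convergence. For $p>2$ it is equivalent to the rate $F(x^k)-F^*=O(k^{-p/(p-2)})$ (see Sect. 4). Thus order $4$ means the rate $1/k^2$.

In this language, [21] shows that one particular sum of two norms of order $2$ has order $2$. Was this automatic? More generally, **if $f$ has order $p$ and $\hat f$ has order $\hat p$, what order must $f+\hat f$ have?**

We have not found this question in the literature. Zhou and So [22] and Drusvyatskiy and Lewis [6] give sufficient conditions for quadratic growth, based on the growth of the regularizer and on the position of its faces relative to affine sets. Li and Pong [11] show that a sum of functions of *disjoint* variables inherits the worst Kurdyka–Łojasiewicz exponent of its terms, and further calculus rules appear in [10]. Yi, Li and Pong [20] obtain the worst of the individual exponents for sums of several specific kinds of convex functions, including overlapping group norms.

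Exponents that deteriorate exponentially with the dimension are known for convex inequality systems and conic problems [12, 17, 19, 20]. The standard examples are chains such as $y_1\ge y_2^2,\ y_2\ge y_3^2,\dots$. Dividing a long chain between two regularizers does not answer our question. Linear equations can reconnect the links given to one regularizer, so that one of the two is already bad for a suitable $A$.

In this paper we answer the question for all semialgebraic norms, all orders and all dimensions $n\ge3$. There is a threshold at order $4$. Below it the sum is as good as its worse summand, which explains the result of [21]. At the threshold, two norms of order $4$ can have a sum whose best order is arbitrarily close to $2^n$.

The upper bound refines facial reduction [5, 17] by showing that the losses caused by the two norms must alternate. The matching lower bound comes from a pair of convex functions, each well behaved on every affine set, which together form a chain of full length.

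## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm. We write $a\lesssim b$ if $a\le cb$ with a constant $c$ that does not depend on the variable point or on the iteration counter. Three classical error bounds will be used.

* **Hoffman's bound** [9]. The distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints.
* **The Slater bound** [15]. If a finite convex function $G$ is negative somewhere on an affine set $P$, then $\operatorname{dist}(y,P\cap\{G\le0\})\lesssim G(y)_+$ on bounded subsets of $P$.
* **Linear regularity** [2, Corollary 3]. If the relative interiors of two closed convex sets meet, then on bounded sets the distance to their intersection is at most a constant times the sum of the distances to the two sets.

Let $\varphi\ge0$ be a finite convex function with zero set $C$, let $P$ be a polyhedron, and let $\bar x\in C\cap P$. We say that $(\varphi,P)$ *has order $p$ at $\bar x$* if

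$$\operatorname{dist}(x,C\cap P)^p\lesssim\varphi(x)+\operatorname{dist}(x,P)^2\quad\text{for all }x\text{ near }\bar x.\tag{4}$$

**Proposition 1** *If (4) holds for every affine set $P\ni\bar x$, then it holds for every polyhedron $P\ni\bar x$.*

*Proof* The claim is local, so we may take $P=\{l_i\le0,\ i\in I\}$, where the $l_i$ are finitely many affine functions vanishing at $\bar x$. Fix $x$ near $\bar x$ and let $\varepsilon^2$ be the right side of (4). Call $y$ admissible if

$$\|y-\bar x\|\le\|x-\bar x\|,\qquad\varphi(y)\le\varphi(x),\qquad l_i(y)\le l_i(x)_+\quad(i\in I).$$

For admissible $y$, put $J=\{i:l_i(y)\ge0\}$ and $P_J=\{l_i=0,\ i\in J\}$. Then $\operatorname{dist}(y,P_J)\lesssim\varepsilon$. Hence the projection $z$ of $y$ onto $C\cap P_J$ satisfies $\|y-z\|^p\lesssim\varepsilon^2$. The constant is uniform because there are finitely many sets $J$.

If $z\in P$, we stop. Otherwise we move $y$ toward $z$ until some $l_i$ with $i\notin J$ first vanishes. By convexity the new point is admissible, and its set $J$ is strictly larger. Starting from $y=x$, we therefore reach $C\cap P$ in at most $|I|+1$ moves, each of length $\lesssim\varepsilon^{2/p}$. □

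For a norm $f$ and $g\in\partial f(\bar x)$, define

$$\varphi_g(x)=f(x)-\langle g,x\rangle\ge0,\qquad C_g=\{x:\varphi_g(x)=0\}.$$

The set $C_g$ is a closed convex cone, and $x\in C_g$ exactly when $g\in\partial f(x)$. The next proposition removes $A$ and $h$ from the definition of order. Its last implication follows the approach of [6, 22].

**Proposition 2** *For a norm $f$ and $p\ge2$, the following are equivalent.*

(i) *$f$ has order $p$.*

(ii) *Every problem (1) with $f_1=f$ and $h=\frac12\|\cdot-d\|^2$ has growth of order $p$.*

(iii) *$(\varphi_g,P)$ has order $p$ at $\bar x$ whenever $f(\bar x)=1$, $g\in\partial f(\bar x)$, and $P\ni\bar x$ is an affine subset of $\{\langle g,\cdot\rangle=1\}$.*

(iv) *$(\varphi_g,P)$ has order $p$ at $\bar x$ for all $\bar x$, all $g\in\partial f(\bar x)$ and all polyhedra $P\ni\bar x$.*

*Proof* Clearly (i) implies (ii).

Assume (ii), and let $\bar x,g,P$ be as in (iii). Let $A$ be the orthogonal projector with kernel $P-\bar x$, and put $d=A\bar x+g$. Since $Ag=g$, expanding the square gives

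$$F(x)-F^*=\varphi_g(x)+\tfrac12\operatorname{dist}(x,P)^2,\qquad\bar X=C_g\cap P.$$

This proves (iii).

Assume (iii). By Proposition 1 it suffices to prove (iv) for affine $P$. First let $\bar x\ne0$, and rescale so that $f(\bar x)=1$. Put $V=\operatorname{span}P$ and $P'=V\cap\{\langle g,\cdot\rangle=1\}$. For $x$ near $\bar x$, let $\varepsilon^2$ be the right side of (4).

The point $x'=x/\langle g,x\rangle$ satisfies $\varphi_g(x')\lesssim\varepsilon^2$ and $\operatorname{dist}(x',P')\lesssim\operatorname{dist}(x',V)\lesssim\varepsilon$. Applying (iii) to $P'$ and scaling back, we find $z\in C_g\cap V$ with $\|x-z\|\lesssim\varepsilon^{2/p}$. If $P=V$, this is (4). Otherwise $P=V\cap\{l=1\}$ for a linear function $l$. Then $|l(z)-1|\lesssim\|x-z\|+\varepsilon$, and the point $z/l(z)\in C_g\cap P$ proves (4).

If $\bar x=0$, then $P$ is a subspace. The inequality in (4) holds near each unit vector of $C_g\cap P$ by the previous case. It holds near every other unit vector because its right side is positive there. By compactness it holds on the unit sphere. Since $p\ge2$, homogeneity extends it to the unit ball.

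Finally assume (iv). Given $\bar x\in\bar X$, take $g=-A^T\nabla h(A\bar x)\in\partial f(\bar x)$ and $P=\bar x+\ker A$. Then

$$F(x)-F^*=\varphi_g(x)+h(Ax)-h(A\bar x)-\langle\nabla h(A\bar x),Ax-A\bar x\rangle .$$

Hence $\bar X=C_g\cap P$, and $F(x)-F^*\gtrsim\varphi_g(x)+\operatorname{dist}(x,P)^2$ on bounded sets. So (3) holds near every solution, and by compactness on every bounded set. □

The threshold at $4$ has a simple geometric source. The standard facts about semialgebraic sets used below can be found in [3].

**Proposition 3** *If a semialgebraic norm has an order $p<4$, then all its cones $C_g$ are polyhedral.*

*Proof* Otherwise some compact convex set $\Phi=C_g\cap\{\langle g,\cdot\rangle=1\}$ has infinitely many extreme points. They form a semialgebraic set, which therefore contains a $C^2$ arc $c:(-1,1)\to\Phi$ with $c'(0)\ne0$.

Let $P$ be the tangent line at $\bar x=c(0)$. Since $\bar x$ is extreme, the interval $C_g\cap P=\Phi\cap P$ lies on one side of $\bar x$. After reversing the arc if necessary, $\operatorname{dist}(c(t),C_g\cap P)\gtrsim t$ for small $t>0$. But $\varphi_g(c(t))=0$ and $\operatorname{dist}(c(t),P)^2\lesssim t^4$. Thus (4) forces $p\ge4$. □

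## 3 Error Bound Condition

For $2\le p\le\hat p$, define

$$\Sigma_n(p,\hat p)=\begin{cases}\hat p,&\text{if }\hat p<4,\\ p\hat p/2,&\text{if }p<4\le\hat p,\\ 2\,(p/2)^{\lfloor (n-1)/2\rfloor}(\hat p/2)^{\lceil (n-1)/2\rceil},&\text{if }p\ge4.\end{cases}\tag{5}$$

**Theorem 1** *Let $n\ge3$ and $2\le p\le\hat p$.*

(a) *If $f$ and $\hat f$ are semialgebraic norms on $\mathbb R^n$ of orders $p$ and $\hat p$, then $f+\hat f$ has order $\Sigma_n(p,\hat p)$.*

(b) *If $2\le\sigma<\Sigma_n(p,\hat p)$, then there are semialgebraic norms on $\mathbb R^n$ of orders $p$ and $\hat p$ whose sum does not have order $\sigma$.*

Since $\Sigma_n(2,\hat p)=\hat p$, adding an $\ell_1$, group or sparse group norm preserves every order of any other semialgebraic norm. This settles the question in Example 3. In contrast, $\Sigma_n(4,4)=2^n$.

From now on we write

$$N=n-1,\qquad q=p/2,\qquad\hat q=\hat p/2,\qquad Q_j=q^{\lfloor j/2\rfloor}\hat q^{\lceil j/2\rceil},$$

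so that the last line of (5) equals $2Q_N$.

Part (b) needs two lemmas. Let $B=[-\frac1{2N},\frac1{2N}]^N$. Consider a convex semialgebraic function $\psi:\mathbb R^N\to[0,\infty)$ with $\psi(0)=0$. Let $Z$ be its zero set, and put $D_\psi=Z\cap B$. We say that $\psi$ *has index $q$* if, for every $\bar y\in D_\psi$ and every affine set $P\ni\bar y$,

$$\operatorname{dist}(y,Z\cap P)^q\lesssim\psi(y)\quad\text{for }y\in P\text{ near }\bar y.\tag{6}$$

Points of $\mathbb R^n=\mathbb R\times\mathbb R^N$ are written $x=(\tau,y)$, and $e=(1,0)$.

**Lemma 1** *If $\psi$ has index $q\ge1$, then there is a semialgebraic norm $f_\psi$ of order $2q$ with the following properties. We have $f_\psi(\tau,y)\ge\tau$, with equality exactly on the cone generated by $\{1\}\times D_\psi$. Moreover, $f_\psi(1,y)-1\lesssim\psi(y)^2$ for $y$ near $0$.*

**Lemma 2** *Let $2\le q\le\hat q$ and $0<\nu<Q_N$. There are functions $\psi$ of index $q$ and $\hat\psi$ of index $\hat q$ such that:*

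(a) *the first nonzero coordinate is negative at each point of $D_\psi\setminus\{0\}$, and positive at each point of $D_{\hat\psi}\setminus\{0\}$;*

(b) *there are points $y(s)\to0$, as $s\downarrow0$, with $(-1)^Ny_N(s)=s$ and $\psi(y(s))+\hat\psi(y(s))\lesssim s^\nu$.*

The lemmas are proved in Appendices A and B. Lemma 2 contains the main construction.

*Proof of Theorem 1(a)* We verify Proposition 2(iii) for $f+\hat f$. A subgradient of the sum at $\bar x$ has the form $g+\hat g$ with $g\in\partial f(\bar x)$ and $\hat g\in\partial\hat f(\bar x)$. Let $\varphi=f-\langle g,\cdot\rangle$ and $\hat\varphi=\hat f-\langle\hat g,\cdot\rangle$ have zero sets $C$ and $\hat C$. The affine set $P$ in (iii) has dimension at most $N$. For $x$ near $\bar x$, put

$$\varepsilon^2=\varphi(x)+\hat\varphi(x)+\operatorname{dist}(x,P)^2\le1.$$

We must bound the distance from $x$ to $C\cap\hat C\cap P$. By Proposition 2(iv), every fixed polyhedron $R\ni\bar x$ satisfies

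$$\operatorname{dist}(x,C\cap R)\lesssim\big(\varepsilon+\operatorname{dist}(x,R)\big)^{1/q},\qquad\operatorname{dist}(x,\hat C\cap R)\lesssim\big(\varepsilon+\operatorname{dist}(x,R)\big)^{1/\hat q}.\tag{7}$$

*Case $\hat p<4$.* Both cones are polyhedral by Proposition 3. Taking $R=P$ in (7) and using Hoffman's bound, we get $\operatorname{dist}(x,C\cap\hat C\cap P)\lesssim\varepsilon^{1/\hat q}$.

*Case $p<4\le\hat p$.* Now $C$ is polyhedral. Apply the first inequality of (7) with $R=P$, and then the second with $R=C\cap P$. The resulting bound is $\varepsilon^{1/(q\hat q)}$.

*Case $p\ge4$.* Set $P_0=P$. Suppose that the relative interiors of $C\cap P_{j-1}$ and $\hat C\cap P_{j-1}$ are disjoint. Proper separation [16, Theorem 11.3] gives an affine function $a_j$, not identically zero on $P_{j-1}$, such that

$$a_j\le0\ \text{ on }C\cap P_{j-1},\qquad a_j\ge0\ \text{ on }\hat C\cap P_{j-1}.\tag{8}$$

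Put $P_j=P_{j-1}\cap\{a_j=0\}$. This set contains $C\cap\hat C\cap P$, and its dimension is one less than that of $P_{j-1}$. The process therefore stops at some $P_r$ with $r\le N$.

For the given $x$, divide $1,\dots,r$ into maximal runs of consecutive indices on which $a_j(x)\ge0$, or on which $a_j(x)<0$. Suppose that $a_{i+1}(x),\dots,a_j(x)$ are all nonnegative, and let

$$R=P_i\cap\{a_{i+1}\ge0,\dots,a_j\ge0\}.$$

Successive use of (8) shows that $C\cap R=C\cap P_j$. Hoffman's bound gives $\operatorname{dist}(x,R)\lesssim\operatorname{dist}(x,P_i)$. By (7),

$$\operatorname{dist}(x,P_j)\le\operatorname{dist}(x,C\cap P_j)\lesssim\big(\varepsilon+\operatorname{dist}(x,P_i)\big)^{1/q}.\tag{9}$$

For a negative run the same holds with $\hat C$ and $\hat q$. Only finitely many polyhedra $R$ occur, so the constants and neighborhoods do not depend on $x$.

Thus a run of any length takes a single root, and the roots of degrees $q$ and $\hat q$ alternate. The first $j$ indices contain at most $j$ runs, and $1\le q\le\hat q$. Therefore

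$$\operatorname{dist}(x,P_j)\lesssim\varepsilon^{1/Q_j},\qquad0\le j\le r.\tag{10}$$

If $r=N$, then $P_r=\{\bar x\}$, and (10) is the required bound.

If $r<N$, linear regularity gives

$$\operatorname{dist}(x,C\cap\hat C\cap P)\lesssim\operatorname{dist}(x,C\cap P_r)+\operatorname{dist}(x,\hat C\cap P_r).$$

For $r=0$, both terms are $\lesssim\varepsilon^{1/Q_1}$ by (7). For $r\ge1$, the estimate (9) for the last run already bounds one of the terms. The other is bounded by (7) with $R=P_r$, which continues the alternation by one step. Hence both terms are $\lesssim\varepsilon^{1/Q_{r+1}}\le\varepsilon^{1/Q_N}$. □

*Proof of Theorem 1(b)* Suppose that $f_\psi+f_{\hat\psi}$ has order $\sigma$. Apply Proposition 2(iv) at $\bar x=e$, with subgradient $2e$ and $P=\{\tau=1\}$. By Lemma 1,

$$\operatorname{dist}(y,D_\psi\cap D_{\hat\psi})^\sigma\lesssim\psi(y)^2+\hat\psi(y)^2\quad\text{for }y\text{ near }0.\tag{11}$$

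In the first two cases below, $\rho\in[1,q]$ and $\hat\rho\in[1,\hat q]$ are rational numbers, which can be taken arbitrarily close to $q$ and $\hat q$. By Hoffman's bound, $(y_1)_+^\rho$ has index $\rho$.

*Case $\hat p<4$.* Take $\psi=0$ and $\hat\psi=(y_1)_+^{\hat\rho}$. Testing (11) at $(s,0,\dots,0)$ gives $\sigma\ge2\hat\rho$.

*Case $p<4\le\hat p$.* Choose $\hat\rho\ge2$. Take $\psi=(y_1)_+^\rho$ and $\hat\psi=G_+$, where $G(y)=|y_2|^{\hat\rho}-y_1$.

We check that $\hat\psi$ has index $\hat\rho$. If $G$ is negative somewhere on $P$, the Slater bound applies. Otherwise $\bar y$ minimizes $G$ on $P$. On $P$, the function $G$ then equals the remainder of the first-order expansion of $|y_2|^{\hat\rho}$ at $\bar y_2$. This remainder vanishes when $y_2=\bar y_2$ and is $\gtrsim|y_2-\bar y_2|^{\hat\rho}$, so (6) holds.

The common zeros of $\psi$ and $\hat\psi$ have $y_1=y_2=0$. Testing (11) at $(s^{\hat\rho},s,0,\dots,0)$ gives $\sigma\ge2\rho\hat\rho$.

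*Case $p\ge4$.* Take the functions of Lemma 2. Then $D_\psi\cap D_{\hat\psi}=\{0\}$, and testing (11) at $y(s)$ gives $\sigma\ge2\nu$.

In each case the lower bound can be made arbitrarily close to $\Sigma_n(p,\hat p)$. □

## 4 Rates of Convergence

Write $E_k=F(x^k)-F^*$ and $\Delta_k=\|x^{k+1}-x^k\|$. The analysis rests on two standard properties of (2).

**Sufficient decrease.** With $c_1=1/\bar\alpha-L/2>0$, we have $E_k-E_{k+1}\ge c_1\Delta_k^2$. By the Cauchy–Schwarz inequality,

$$\sum_{j=i}^{k-1}\Delta_j\le\sqrt{(k-i)E_i/c_1}.\tag{12}$$

**Cost-to-go estimate.** The optimality condition of the proximal step provides a subgradient of $F$ at $x^{k+1}$ of norm at most $c_2\Delta_k$, where $c_2=1/\underline\alpha+L$. Hence

$$F(x^{k+1})-F(z)\le c_2\Delta_k\|x^{k+1}-z\|\quad\text{for all }z.\tag{13}$$

The link between growth and rates is well known [1, 4, 13]. We include the short argument in the form needed here.

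**Proposition 4** *Growth of order $2$ implies that $E_k\to0$ Q-linearly. For $p>2$, growth of order $p$ holds if and only if $E_k=O(k^{-p/(p-2)})$ uniformly for $x^0$ in each bounded set.*

*Proof* Assume (3). The iterates stay in a level set, which is bounded. Taking for $z$ in (13) the nearest solution gives $E_{k+1}^{1-1/p}\lesssim\Delta_k$. Thus $E_k-E_{k+1}\gtrsim E_{k+1}^{1+a}$ with $a=1-2/p$. This settles $p=2$.

For $p>2$ and $E_{k+1}>0$, the difference $E_{k+1}^{-a}-E_k^{-a}$ is bounded below by a positive constant. This is clear if $E_{k+1}\le E_k/2$, and otherwise it follows from the mean value theorem. Hence $E_k\lesssim k^{-1/a}$.

Conversely, assume the uniform rate. Apply (12) to the first $k$ steps and to the blocks $[2^jk,2^{j+1}k)$, $j\ge0$. The iterates converge to a solution, and

$$\operatorname{dist}(x^0,\bar X)\lesssim\sqrt{kE_0}+k^{-1/(p-2)}.$$

For $E_0>0$, the choice $k=\lceil E_0^{-(p-2)/p}\rceil$ gives (3) at $x^0$. □

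Theorem 1 is therefore also the exact law for the worst-case rate of PGM under a sum of two norms. The next result shows that the slowdown occurs along individual runs, on a problem with one measurement.

**Theorem 2** *Let $n\ge3$, $4\le p\le\hat p$ and $2\le\sigma_0<\Sigma_n(p,\hat p)$. There are semialgebraic norms $f,\hat f$ of orders $p,\hat p$ and a number $\sigma>\sigma_0$ with the following properties. The problem*

$$\min_{x=(\tau,y)\in\mathbb R^n}\ f(x)+\hat f(x)+\tfrac12(\tau-3)^2$$

*has the unique solution $e$. For any stepsize bounds in (2), there is a nonempty open set of starting points from which*

$$\|x^k-e\|\gtrsim k^{-1/(\sigma-2)},\qquad F(x^k)-F^*\gtrsim k^{-\sigma/(\sigma-2)}\qquad(k\ge1).$$

For example, take $p=\hat p=4$ and $\sigma_0=2^n-1$. Each norm alone gives $\operatorname{dist}(x^k,\bar X)=O(k^{-1/2})$ on every instance. Under their sum, the distance stays above a constant multiple of $k^{-1/(2^n-3)}$.

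*Proof* Choose $\nu$ with $\max\{\sigma_0/2,Q_{N-1}\}<\nu<Q_N$. Let $f=f_\psi$ and $\hat f=f_{\hat\psi}$ be given by Lemmas 1 and 2. Then

$$E(x):=F(x)-F^*=\big(f(x)-\tau\big)+\big(\hat f(x)-\tau\big)+\tfrac12(\tau-1)^2,$$

and $E$ vanishes only at $e$.

By Lemma 2(a), the functions $a_j=y_j$ satisfy (8) with $P_0=\{\tau=1\}$. The set $P_{N-1}$ is the line through $e$ in the last coordinate direction. The derivation of (10) used only (7) and (8), so

$$\operatorname{dist}(x,P_{N-1})^{2Q_{N-1}}\lesssim E(x)\quad\text{whenever }E(x)\text{ is small}.\tag{14}$$

Put $t(x)=(-1)^Ny_N$ and $\mu(t)=\min\{E(x):t(x)=t\}$. The function $\mu$ is convex and semialgebraic, and it vanishes only at $0$. Lemmas 1 and 2(b) give $\mu(t)\lesssim t^{2\nu}$ for small $t>0$. Hence $\mu(t)\sim ct^\sigma$ as $t\downarrow0$, for some $c>0$ and $\sigma\ge2\nu$.

Choose $\bar t>0$ so small that $ct^\sigma/2\le\mu(t)\le2ct^\sigma$ on $(0,\bar t\,]$, and let

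$$\Omega=\big\{x:\ t(x)>0,\ \ E(x)<4c\,t(x)^\sigma,\ \ E(x)<\mu(\bar t)\big\}.$$

This set is open and nonempty, and $t(x)<\bar t$ on it. We claim that it is invariant under (2) if $\bar t$ is small enough. Write $t_k=t(x^k)$. Below, $o(\cdot)$ refers to $\bar t\to0$.

Let $x^k\in\Omega$ and $t=t_{k+1}$. Sufficient decrease gives $\Delta_k\lesssim t_k^{\sigma/2}=o(t_k)$, so $t\ge t_k/2>0$. Also $E_{k+1}\le E_k<\mu(\bar t)$, so $t<\bar t$. Suppose that $E_{k+1}\ge4ct^\sigma$, and let $z$ attain $\mu(t)$.

The points $z$ and $x^{k+1}$ have the same last coordinate, and $E\lesssim t^\sigma$ at both. Since $\sigma>2Q_{N-1}$, (14) gives $\|x^{k+1}-z\|=o(t)$. By (13),

$$\tfrac12E_{k+1}\le E_{k+1}-\mu(t)\le\Delta_k\,o(t).$$

For small $\bar t$ this implies $c_1\Delta_k\ge2\sigma E_{k+1}/t$. Since $\Delta_k=o(t)$, we obtain

$$E_k\ge E_{k+1}+c_1\Delta_k^2\ge4ct^\sigma\Big(1+\frac{2\sigma\Delta_k}t\Big)\ge4c\,(t+\Delta_k)^\sigma\ge4c\,t_k^\sigma.$$

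This contradicts $x^k\in\Omega$ and proves the claim.

Now let $x^0\in\Omega$, and consider any $k$ with $t_k\le t_0/2$. Let $i<k$ be the last index with $t_i\ge2t_k$. Then $t_i\le2t_{i+1}<4t_k$, and (12) gives

$$t_k\le t_i-t_k\le\sqrt{kE_i/c_1}\lesssim\sqrt{k\,t_k^\sigma}.$$

Thus $t_k\gtrsim k^{-1/(\sigma-2)}$, a bound that is trivial for the remaining $k$. The theorem follows from $\|x^k-e\|\ge t_k$ and $E_k\ge\mu(t_k)$. □

## 5 Closing Remarks

The linear convergence of PGM for the sparse group Lasso is the first case of an exact addition law for semialgebraic norms. Rates faster than $1/k^2$ survive addition. The rate $1/k^2$ itself can fall almost to the rate $1/k$ that holds for all convex problems.

The upper bound in the last line of (5) was proved without semialgebraicity, and it is valid for arbitrary norms of any orders $2\le p\le\hat p$. We have not determined the sharp law for norms that are not semialgebraic when $p<4$. We also do not know whether, in every dimension, a single pair of norms attains the last value in (5).

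## Appendix A: Proof of Lemma 1

Let $K$ be the cone generated by $\{1\}\times D_\psi$, and define

$$\delta(x)=\min\big\{\|x-t(1,y')\|+t\psi(y'):\ t\ge0,\ y'\in B\big\}.$$

This is the infimal convolution of $\|\cdot\|$ with the perspective of $\psi|_B$. It is therefore sublinear. It satisfies $0\le\delta(x)\le\|x\|$ and vanishes exactly on $K$. For $x=(\tau,y)$, put

$$\chi_\theta(x)=\tau+\tfrac14\big[\theta\,\delta(x)+\theta^2(\|x\|-2\tau)\big],\qquad f(x)=\max_{0\le\theta\le1}\max\{\chi_\theta(x),\chi_\theta(-x)\}.$$

The function $f$ is sublinear, even and semialgebraic, and $f(x)\ge|\tau|$.

If $x\notin K$, a small $\theta>0$ gives $f(x)>\tau$. If $x\in K$, then $\|x\|\le2\tau$, so $\chi_\theta(x)\le\tau$ and $\chi_\theta(-x)\le\tau/2$. Thus $f(x)=\tau$ exactly on $K$. In particular, $f(x)=0$ forces $\tau=0$ and $x\in K$, hence $x=0$. So $f$ is a norm.

Near a point of $\{1\}\times D_\psi$, maximizing over $\theta$ gives

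$$f(x)-\tau=\frac{\delta(x)^2}{16\,(2\tau-\|x\|)},\tag{15}$$

with a denominator bounded away from zero. Since $\delta(1,y)\le\psi(y)$ on $B$, we get $f(1,y)-1\lesssim\psi(y)^2$ near $0$. It remains to verify Proposition 2(iii) with $p=2q$.

**Case (a): $\bar x\in K\cup(-K)$.** By symmetry assume $\bar x=(1,\bar y)\in K$. By (15), $f$ is differentiable at $\bar x$ with gradient $e$. Hence $g=e$ and $P=\{1\}\times P'$ for an affine set $P'\ni\bar y$.

The function $\psi$ is locally Lipschitz. Projecting onto an affine set through $\bar y$ and using (6) therefore shows that $\psi^2$ satisfies (4) at $\bar y$, with $p=2q$, for every such set. By Proposition 1, the pair $(\psi^2,P'\cap B)$ has order $2q$ at $\bar y$.

For $x$ near $\bar x$, let $\varepsilon=\delta(x)+\operatorname{dist}(x,P)$, and let $(t,y')$ attain $\delta(x)$. Then $|t-1|\le\varepsilon$, $\|x-(1,y')\|\lesssim\varepsilon$ and $\psi(y')\lesssim\varepsilon$. Since $y'\in B$, Hoffman's bound also gives $\operatorname{dist}(y',P'\cap B)\lesssim\varepsilon$. Consequently $\operatorname{dist}(y',D_\psi\cap P')^{2q}\lesssim\varepsilon^2$, and so $\operatorname{dist}(x,K\cap P)^{2q}\lesssim\varepsilon^2$. In view of (15), this is (4).

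**Case (b): $\bar x\notin K\cup(-K)$.** Here $f(\bar x)>|\bar\tau|$, so every function $\chi_\theta(\pm\,\cdot)$ that is active at $\bar x$ has $\theta>0$. By the subdifferential formula for a compact family [8, Theorem VI.4.4.2], $g$ is a subgradient at $\bar x$ of a finite convex combination of active functions.

This combination lies below $f$ and agrees with it at $\bar x$. It has the form $c\|x\|$ plus a convex function, with $c>0$. Therefore, near $\bar x$,

$$\varphi_g(x)\ge c\big(\|x\|-\langle\bar x,x\rangle/\|\bar x\|\big)\gtrsim\operatorname{dist}(x,\mathbb R\bar x)^2.$$

Since $\langle g,\bar x\rangle=1$ and $P\subseteq\{\langle g,\cdot\rangle=1\}$, we also have $\|x-\bar x\|\lesssim\operatorname{dist}(x,\mathbb R\bar x)+\operatorname{dist}(x,P)$. So (4) holds with exponent $2$, and hence with exponent $2q$. □

## Appendix B: Proof of Lemma 2

**The construction.** Choose $\rho\in(1,q)$ and $\hat\rho\in(1,\hat q)$ with $\rho^{\lfloor N/2\rfloor}\hat\rho^{\lceil N/2\rceil}\ge\nu$. Set $\nu_{N+1}=0$, $\nu_N=1$, and for $j=N,\dots,1$ let

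$$\nu_{j-1}=\rho\,\nu_j\quad(j\text{ even}),\qquad\nu_{j-1}=\hat\rho\,\nu_j\quad(j\text{ odd}).$$

Then $\nu_0\ge\nu$. Fix an integer $T\ge1$ so large that $\gamma=1/(T+1)$ satisfies

$$\nu_j>\gamma\nu_{j-1}+(1-\gamma)\nu_{j+1},\qquad1\le j\le N.\tag{16}$$

Let $S$ be the set of even indices in $\{1,\dots,N\}$. Choose a rational $\beta>1$ with $\rho<\beta/(\beta-1)<q$. Then choose an integer $M\ge2$ so large that

$$\frac1{\beta-1}+\frac{NT^N\beta}{(\beta-1)(M-1)}\le q-1.\tag{17}$$

Put $\beta_j=\beta$ for $j\in S$, and $\beta_j=M$ for $j\notin S$.

For sequences $u_0\ge u_1\ge\dots\ge u_N\ge u_{N+1}=0$, define

$$\Psi_j(u)=\frac{\big(u_j-u_{j-1}^\gamma u_{j+1}^{1-\gamma}\big)_+^{\beta_j}}{u_{j-1}^{\beta_j-1}},\qquad1\le j\le N,$$

with value $0$ when $u_{j-1}=0$. Each $\Psi_j$ is continuous and positively homogeneous. It is also convex, because the weighted geometric mean is concave, and $(a,b)\mapsto a_+^{\beta_j}/b^{\beta_j-1}$ is convex and nondecreasing in $a$. When $u_j>0$, the ratios $\theta_i=u_i/u_{i-1}$ satisfy

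$$\Psi_j(u)\le u_j\theta_j^{\beta_j-1},\qquad\text{and}\qquad\Psi_j(u)=0\ \text{ if }\theta_j\le\theta_{j+1}^T.\tag{18}$$

Let $v(y)=1-\|y\|^2$, and use the convention $y_0=0$. For $0\le j\le N$, let $U_j$ be the compact convex set of tails $1=u_j\ge\dots\ge u_N\ge u_{N+1}=0$. Define

$$\ell_j(u,y)=\sum_{i=j}^Nu_iy_i-v(y)\sum_{i=j+1}^N\Psi_i(u),\qquad G_j(y)=\max_{u\in U_j}\ell_j(u,y),\qquad\psi=G_0.$$

Each $G_j$ is finite, convex and semialgebraic. The tail $(1,0,\dots,0)$ shows that $G_j(y)\ge y_j$. In particular $\psi\ge0$, and clearly $\psi(0)=0$.

To define $\hat\psi$, repeat the construction with $\hat q,\hat\rho$ in place of $q,\rho$ and with $S$ the set of odd indices, and evaluate the resulting function at $-y$. The four steps below apply to both constructions.

**Step 1: Restriction to a coordinate subspace.** Fix $1\le j\le N$. Let $\|y\|\le3/4$ and $y_1=\dots=y_{j-1}=0$, so that $0<v(y)\le1$. We prove three statements:

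$$G_j(y)\le0\ \Longrightarrow\ \psi(y)=0;\tag{19}$$

$$\psi(y)\ge c(u)\,\ell_j(u,y)\ \text{ with }c(u)>0,\quad\text{for each }u\in U_j\text{ with }u_{j+1}>0;\tag{20}$$

$$\psi(y)\gtrsim G_j(y)_+^q.\tag{21}$$

For $u\in U_0$, dropping $\Psi_1,\dots,\Psi_j$ and using homogeneity gives $\ell_0(u,y)\le u_jG_j(y)$. This proves (19).

Conversely, a tail $u\in U_j$ can be extended backward by choosing ratios $\theta_j,\dots,\theta_1\in(0,1]$. Dividing the extended sequence by $u_0$ gives

$$\psi(y)\ge\theta_1\cdots\theta_j\Big(\ell_j(u,y)-\sum_{i=1}^j\Psi_i(u)\Big).\tag{22}$$

If $u_{j+1}>0$, take $\theta_i=\theta_{i+1}^T$ for $i=j,\dots,1$. By (18) the sum in (22) vanishes, which proves (20).

For (21), suppose that $G=G_j(y)>0$, and let $u$ attain it. Since $G\le N$, the number $\eta=G/(4N)$ is less than $1$. Choose the ratios as follows.

* Take $\theta_j=\eta^{1/(\beta_j-1)}$. Then $\Psi_j\le\eta$ by (18).
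* If $j\in S$ and $j>1$, take $\theta_{j-1}=(\eta\theta_j)^{1/(M-1)}$. Since $j-1\notin S$ and $u_{j-1}=1/\theta_j$, we get $\Psi_{j-1}\le\eta$.
* For all remaining $i$, in decreasing order, take $\theta_i=\theta_{i+1}^T$. Then $\Psi_i=0$.

Every ratio is a power of $\eta$. If $j\in S$, then $\theta_j$ has exponent $1/(\beta-1)$. All other exponents are at most $T^N\beta/((\beta-1)(M-1))$. By (17), $\theta_1\cdots\theta_j\ge\eta^{q-1}$. Now (22) gives $\psi(y)\ge\eta^{q-1}G/2$, which is (21).

**Step 2: The sign property.** Let $y\in D_\psi$ have first nonzero coordinate $y_j$. By (21), $y_j\le G_j(y)\le0$. The reflection in the definition of $\hat\psi$ reverses this sign. This proves part (a).

**Step 3: The index.** Let $\bar y\in D_\psi$, so that $\|\bar y\|\le1/2$, and let $P\ni\bar y$ be affine. If $P=\{0\}$ there is nothing to prove. Otherwise let $y_j$ be the first coordinate that does not vanish identically on $P$. Step 1 applies on $Y=P\cap\{\|y\|\le3/4\}$. It shows that $Z$ and $\{G_j\le0\}$ coincide on $Y$.

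If $G_j$ is negative somewhere on $P$, the Slater bound gives $\operatorname{dist}(y,Z\cap P)\lesssim G_j(y)_+$ for $y\in P$ near $\bar y$. Then (6) follows from (21).

Otherwise $G_j\ge0$ on $P$ and $G_j(\bar y)=0$. On $U_j\times Y$ the function $\ell_j$ is continuous, concave in $u$ and convex in $y$. By the minimax theorem, some $u\in U_j$ satisfies $\ell_j(u,\cdot)\ge0$ on $Y$. Necessarily $\ell_j(u,\bar y)=0$.

If $u_{j+1}=0$, then $\ell_j(u,y)=y_j$. This affine function would have the local minimum $0$ on $P$, and would thus vanish on $P$, contrary to the choice of $j$. So $u_{j+1}>0$.

The last index $i$ with $u_i>0$ then satisfies $i>j$ and $\Psi_i(u)>0$. Hence $W=\sum_{i>j}\Psi_i(u)$ is positive. The quadratic $\ell_j(u,\cdot)$ has Hessian $2WI$ and has a local minimum on $P$ at $\bar y$. It therefore equals $W\|y-\bar y\|^2$ on $P$. By (20),

$$\psi(y)\gtrsim\|y-\bar y\|^2\qquad(y\in Y).$$

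Since $q\ge2$, this proves (6).

**Step 4: A common slow curve.** For small $s>0$, put $b_j=s^{\nu_j}$ for $0\le j\le N+1$. Define $z\in\mathbb R^N$ by $z_j=b_j$ for $j\in S$ and $z_j=-b_j$ for $j\notin S$. We claim that $\psi(z)\le b_0$.

Let $u\in U_0$ and $j\in S$. In what follows, $o(1)$ tends to zero with $s$, uniformly in $u$. By (16), $b_j=o(b_{j-1}^\gamma b_{j+1}^{1-\gamma})$. The arithmetic–geometric mean inequality therefore gives

$$b_j\,u_{j-1}^\gamma u_{j+1}^{1-\gamma}\le o(1)\,(b_{j-1}u_{j-1}+b_{j+1}u_{j+1}).$$

By Young's inequality, with a constant $c_\beta$ depending only on $\beta$,

$$b_j\big(u_j-u_{j-1}^\gamma u_{j+1}^{1-\gamma}\big)_+\le\tfrac12\Psi_j(u)+c_\beta\,b_j^{\beta/(\beta-1)}u_{j-1}.$$

The last term is $o(1)\,b_{j-1}u_{j-1}$, because $b_{j-1}=b_j^\rho$ and $\rho<\beta/(\beta-1)$.

Add these two inequalities and sum over $j\in S$. The neighbors $j\pm1$ lie outside $S$, and $u_0=1$, $u_{N+1}=0$. Hence

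$$\sum_{j\in S}b_ju_j\le\tfrac12\sum_{j\in S}\Psi_j(u)+o(1)\Big(b_0+\sum_{1\le j\le N,\ j\notin S}b_ju_j\Big).$$

For small $s$ we have $v(z)\ge1/2$. It follows that $\ell_0(u,z)\le b_0$ for all $u\in U_0$, which proves the claim.

Finally, let $y_j(s)=(-1)^jb_j$. This is the point $z$ of the first construction, and $-y(s)$ is the point $z$ of the second. Therefore

$$\psi(y(s))+\hat\psi(y(s))\le2s^{\nu_0}\le2s^\nu,\qquad(-1)^Ny_N(s)=s.$$

This proves part (b). □
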